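\documentclass[onecolumn,pre]{revtex4}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\half}{\tfrac12}
\newcommand{\defn}{\textit}
\newcommand{\Tr}{\mathop\mathrm{Tr}}
\newcommand{\mat}{\mathbf}
\newcommand{\av}[1]{\langle#1\rangle}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Clustering and the spectral edge of regular networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Triangles push up the edge of the adjacency spectrum of a network and so narrow its spectral gap. We ask how small this effect can be, for a given clustering coefficient~$C$, in large networks whose nodes all have degree~$d$. For networks built from finite motifs of arbitrary structure, with almost every triangle inside a motif, we find the exact answer in the limit of large~$d$. It is a scalloped curve with a square-root singularity at each of the points $C=\frac12,\frac13,\frac14,\ldots$ For regular networks with no restriction on their loops, we show that the same curve is correct to first order at each of these points, and that it gives the correction to the elementary linear bound on~$C$ everywhere to within a factor of four. At finite degree we prove that the edge lies at or above $C(d-1)+2\sqrt{(1-C)(d-1)}$ whenever $(1-C)^3(d-1)\ge25$. This generalizes the Alon--Boppana bound and is attained by networks of equal cliques.
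\end{abstract}

\maketitle

\section{Introduction}
If every node of a network has degree~$d$, the leading eigenvalue of the adjacency matrix~$\mat{A}$ is~$d$, and the gap between it and the second eigenvalue~$\lambda_2$ controls the speed of diffusion and the difficulty of cutting the network in two~\cite{HLW06}. A wide gap also guarantees short paths. Observed networks combine short paths with a high clustering coefficient~$C$, the probability that two neighbors of a node are neighbors of each other~\cite{WS98}. Clustering and a wide gap are in competition, however, since triangles keep a random walk close to its starting point.

The competition can be seen in solvable models. Newman~\cite{Newman19} gave a message passing method for the spectra of networks built from small motifs, and observed in examples that triangles move the upper edge of the spectral band to a higher value. Related calculations appear in Refs.~\cite{MNB11,CN19,PPM24}. Each of them describes a particular arrangement of loops. They do not say how much of the shift is forced by the clustering itself, and how much could be avoided by a better arrangement.

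Several bounds are known. The Alon--Boppana bound~\cite{Nilli91} places the band edge at or above $2\sqrt{d-1}$. Ab\'ert, Glasner, and Vir\'ag~\cite{AGV16} showed that any positive density of short loops makes the inequality strict. Chapman, Linial, and Peled~\cite{CLP20} proved the sharp bound $\lambda_2\ge b+2\sqrt{d-b-1}-o(1)$ when every edge lies in exactly $b$ triangles, a bound found earlier for regular hypergraphs by Feng and Li~\cite{FL96}. The clustering coefficient, on the other hand, fixes only the average number of triangles per edge. This matters: as we will see, the natural optimal networks usually spread their triangles unevenly.

In this paper we determine the lowest possible band edge for a given clustering coefficient, to leading order in large~$d$, over all regular networks built from motifs. The motifs may have any size and internal structure. The answer is far from linear. Raising $C$ from $0.50$ to $0.52$, for instance, costs a fifth of the best possible gap. The curve recalls the scalloped minimum densities of triangles and cliques in dense graphs found by Razborov~\cite{Razborov08} and Reiher~\cite{Reiher16}, although the problem is different and we do not use their results. We then drop the assumption of motifs. For arbitrary regular networks we do not obtain the whole curve exactly, but we prove that it is right to first order at every corner and that the depth of the scallops is right to within a factor of four. We also show that, under an explicit condition on $d$ and~$C$, the bound of Chapman \textit{et al.}\ holds with $b$ replaced by its average.

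\section{Clustered networks}
All our networks are undirected and have no self-loops or multiple edges. By a \defn{family} of degree~$d$ we mean a sequence of $d$-regular networks, with number of nodes $n\to\infty$, whose clustering coefficients $\Tr\mat{A}^3/[nd(d-1)]$ converge to a limit~$C$ and whose spectral densities converge weakly to a limit~$\rho$. Every growing sequence of $d$-regular networks contains a family. The \defn{band edge}~$\lambda$ is the largest point of the support of~$\rho$. Since $\lambda_2\ge\lambda-o(1)$, a lower bound on the band edge is also an upper bound on the spectral gap.

A \defn{motif family} is one with the following property. For every $\delta>0$ there is a size~$M$ such that, for large~$n$, the edges can be partitioned into connected subgraphs of at most $M$ nodes, the \defn{motifs}, with all but $\delta n$ of the triangles lying inside single motifs. This includes the regular networks of Ref.~\cite{Newman19} and of the random graph models of Refs.~\cite{Newman09,KN10}. We do not require the motifs to be joined in a tree-like way, so it also includes lattices with random shortcuts, for which the motifs are large patches of the lattice and single shortcuts.

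The second and third moments of~$\rho$ are $d$ and $Cd(d-1)$. Since $x^3\le\lambda x^2$ on its support, the \defn{shortfall}
\begin{equation}
\Delta = \lambda d - Cd(d-1)
\end{equation}
is nonnegative. This is the elementary linear bound $\lambda\ge C(d-1)$. Our first two results say that the shortfall is governed by the remainder left when $d$ is divided by~$\lambda$. We write
\begin{equation}
d = k\lambda+r, \qquad k\ \text{an integer}, \qquad 0\le r<\lambda.
\label{eq:kr}
\end{equation}

\begin{theorem}
\label{thm:motif}
Every motif family satisfies $\Delta\ge r(\lambda-r)$, or equivalently
\begin{equation}
Cd(d-1)\le k\lambda^2+r^2.
\label{eq:main}
\end{equation}
More generally, for each $p\ge3$ the number of ordered $p$-cliques is at most $[k\lambda^{p-1}+r^{p-1}+o(1)]n$. For $0<C<1$, the infimum of $\lambda/d$ over motif families of degree~$d$ with clustering at least~$C$ converges as $d\to\infty$ to
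\begin{equation}
x(C) = {1\over m+1}\Biggl[1+\sqrt{(m+1)C-1\over m}\,\Biggr],
\qquad m=\lfloor1/C\rfloor.
\label{eq:curve}
\end{equation}
The same is true with $\limsup\lambda_2$ in place of~$\lambda$.
\end{theorem}

The curve~\eqref{eq:curve} touches the line $x=C$ at the \defn{corners} $C=1/m$, and for $m\ge2$ it leaves each corner vertically.

\begin{theorem}
\label{thm:general}
Every family satisfies $\Delta\ge\frac14r(\lambda-r)$. Moreover, for every integer $m\ge1$ and every $\alpha>0$ there is a $\delta_0>0$, independent of~$d$, such that every family with $|d/\lambda-m|<\delta_0$ satisfies $\Delta\ge(1-\alpha)r(\lambda-r)$.
\end{theorem}

Thus, whatever the structure of the loops, the ratio $\lambda/d$ can approach a positive value of~$C$ only if $1/C$ is an integer, and the vertical tangents cannot be avoided. Our last result supplies the exact correction for finite degree at the corners.

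\begin{theorem}
\label{thm:finite}
Every family with $(1-C)^3(d-1)\ge25$ satisfies
\begin{equation}
\lambda\ge C(d-1)+2\sqrt{(1-C)(d-1)}.
\label{eq:finite}
\end{equation}
Within this range, equality is attained whenever $d=ms$ and $C=(s-1)/(d-1)$ for integers $m\ge2$ and $s\ge1$.
\end{theorem}

We prove the inequalities in Sections~\ref{sec:motifs} and~\ref{sec:general} and construct networks that attain them in Section~\ref{sec:examples}.

\section{Networks built from motifs}
\label{sec:motifs}

\subsection{Small subgraphs}
The band edge enters all our arguments through one standard observation.

\begin{lemma}
\label{lem:local}
Fix $M$ and $\lambda'>\lambda$. Only $o(n)$ nodes belong to a connected subgraph with at most $M$ nodes and leading eigenvalue greater than~$\lambda'$.
\end{lemma}

If this failed then, the degrees being bounded, we could find along a subsequence a number of such subgraphs proportional to~$n$, no two of which overlap or are joined by an edge. Their nonnegative leading eigenvectors would span a space on which the Rayleigh quotient of~$\mat{A}$ is at least~$\lambda'$. A positive fraction of the eigenvalues would then be at least~$\lambda'$, contrary to the definition of~$\lambda$.

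The expressions $r(\lambda-r)$ and $k\lambda^{p-1}+r^{p-1}$ are continuous in~$\lambda$. In proving the inequalities of Theorems~\ref{thm:motif} and~\ref{thm:general} we may therefore let $\lambda$ denote a number slightly greater than the band edge, and we do so. The exceptional nodes of Lemma~\ref{lem:local} then contribute $o(n)$ to every sum.

\subsection{A single motif}
The main step is a bound on the number of triangles in an arbitrary finite graph, regular or not. For $0\le r<\lambda$ define the ramp function
\begin{equation}
\psi(s) = \min\bigl\lbrace\max(s-r,0),\ \lambda-r\bigr\rbrace.
\end{equation}

\begin{lemma}
\label{lem:motif}
If a finite graph with degrees~$d_v$ has leading eigenvalue at most~$\lambda$, then for any $0\le r<\lambda$
\begin{equation}
\Tr\mat{A}^3\le\sum_v\bigl[rd_v+\lambda\psi(d_v)\bigr].
\label{eq:motif}
\end{equation}
\end{lemma}

To prove this, call a node \defn{heavy} if $d_v\ge\lambda$ and \defn{light} otherwise. Let $a_v$ and $b_v$ be the numbers of heavy and light neighbors of~$v$, and put
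\begin{equation}
\psi_v=\psi(d_v),\qquad h_v=a_v+\psi_v,\qquad c_v=a_v+\lambda-r,\qquad f_v={h_v\over\sqrt{c_v}}.
\end{equation}
Note that $f_v\le\sqrt{c_v}$, with equality at heavy nodes. We use $f$ as a test vector. Writing $u\sim v$ for an ordered pair of adjacent nodes, we have $\sum_{u\sim v}f_uf_v\le\lambda\sum_vf_v^2$, so it is enough to show that
\begin{equation}
Q=\sum_{u\sim v}(f_uf_v+r)-\lambda\sum_v(f_v^2-\psi_v)-\Tr\mat{A}^3
\end{equation}
is nonnegative. Sorting triangles by their number of heavy nodes gives
\begin{equation}
\Tr\mat{A}^3\le\sum_{HH}\min(a_u,a_v)+3\sum_{HL}\min(a_u,a_v)
 +\sum_{LL}\bigl[3\min(a_u,a_v)+\min(b_u,b_v)\bigr],
\end{equation}
where the sums run over pairs $u\sim v$ of the indicated types, in the indicated order. We substitute this into~$Q$ and take the three kinds of edges in turn.

\textit{Two heavy nodes.} Here $f_uf_v+r\ge\min(a_u,a_v)+\lambda$, so these pairs contribute at least $\lambda\sum_{v\ \text{heavy}}a_v$. Since $f_v^2-\psi_v=a_v$ at a heavy node, this cancels the heavy terms of the second sum in~$Q$.

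\textit{A heavy node $u$ and a light node~$v$.} Counting both orientations, the edge contributes
\begin{equation}
2f_v\sqrt{c_u}+2r-3\min(a_u,a_v)\ge2h_v+2r-3a_v.
\label{eq:hl}
\end{equation}
The inequality is clear if $a_u\ge a_v$. Otherwise it follows from $f_v(\sqrt{c_v}-\sqrt{c_u})\le c_v-c_u=a_v-a_u$.

\textit{Two light nodes.} Suppose $a_u\ge a_v$. Then
\begin{equation}
\sqrt{c_u}\,(f_u-f_v)=(\psi_u-\psi_v)+(a_u-a_v)-f_v(\sqrt{c_u}-\sqrt{c_v}),
\end{equation}
and $0\le f_v(\sqrt{c_u}-\sqrt{c_v})\le a_u-a_v$. The right-hand side therefore has absolute value at most $|a_u-a_v|+|\psi_u-\psi_v|$, which is itself at most~$c_u$. Hence
\begin{equation}
(f_u-f_v)^2\le|a_u-a_v|+|\psi_u-\psi_v|\le2|a_u-a_v|+|b_u-b_v|.
\label{eq:holder}
\end{equation}
Now write $f_uf_v=\half[f_u^2+f_v^2-(f_u-f_v)^2]$ and $\min(a_u,a_v)=\half[a_u+a_v-|a_u-a_v|]$, and likewise for~$b$. By~\eqref{eq:holder} the difference terms make a nonnegative contribution, so the light pairs contribute at least
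\begin{equation}
\sum_{v\ \text{light}}b_v(f_v^2+r-3a_v-b_v).
\label{eq:ll}
\end{equation}

Collecting~\eqref{eq:hl} and~\eqref{eq:ll}, we have $Q\ge\sum_{v\ \text{light}}Q_v$. Dropping subscripts, writing $s=a+b$ for the degree, and using $\lambda-b=c+r-s$,
\begin{align}
Q_v&=a(2h+2r-3a)+b(f^2+r-3a-b)-\lambda(f^2-\psi)\nonumber\\
   &=\psi(\lambda-\psi)-(s-r)(s+a-h^2/c).
\end{align}
If $s\le r$ then $\psi=0$ and $h^2/c\le a$, so $Q_v\ge0$. If $r<s<\lambda$ then $\psi=s-r$ and $\lambda-s=c-h$, so $Q_v=\psi(c-h)^2/c\ge0$. This proves Lemma~\ref{lem:motif}.

\subsection{Combining the motifs}
Now take a motif family, with $k$ and $r$ given by~\eqref{eq:kr}, and let $d_{v\sigma}$ be the degree of node~$v$ within motif~$\sigma$. These degrees sum to~$d$, and we claim that
\begin{equation}
\sum_\sigma\psi(d_{v\sigma})\le k(\lambda-r).
\label{eq:round}
\end{equation}
If at most $k$ of them exceed~$r$, this holds because $\psi\le\lambda-r$. If $k+1$ or more do, the sum is at most $d-(k+1)r=k(\lambda-r)$. This rounding step, familiar from integer programming, is the source of the scallops.

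Let $N_p$ be the number of ordered $p$-cliques in a motif with leading eigenvalue at most~$\lambda$. Let $\Psi_p$ be the sum over these cliques of $\psi$ applied to their number of common neighbors in the motif. Lemma~\ref{lem:motif} says that $N_3\le rN_2+\lambda\Psi_1$. Applying it to the common neighborhood of each ordered $(p-3)$-clique gives
\begin{equation}
N_p\le rN_{p-1}+\lambda\Psi_{p-2}.
\end{equation}
Since $\psi$ is nondecreasing, $\Psi_2\le\sum_{u\sim v}\sqrt{\psi_u\psi_v}\le\lambda\Psi_1$. The same inequality in common neighborhoods gives $\Psi_{p+1}\le\lambda\Psi_p$, and so $N_p\le rN_{p-1}+\lambda^{p-2}\Psi_1$.

We sum over all such motifs. The total of $N_2$ is at most $n(k\lambda+r)$, and by~\eqref{eq:round} the total of $\Psi_1$ is at most $nk(\lambda-r)$. By induction the total of $N_p$ is at most $n(k\lambda^{p-1}+r^{p-1})$. Motifs with larger leading eigenvalue contain $o(n)$ cliques by Lemma~\ref{lem:local}. A clique that lies in no single motif contains one of the $\delta n$ exceptional triangles, so there are $O(\delta n)$ of these. As $\delta$ is arbitrary, the inequalities of Theorem~\ref{thm:motif} follow.

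\section{Networks with arbitrary loops}
\label{sec:general}
In a general network the triangles may overlap so extensively that no division into motifs is possible. We then work with the neighborhoods of single nodes.

\subsection{Spectra of neighborhoods}
\label{sec:links}
In this subsection and the next we give each node weight~$1/\lambda$. We write $|S|$ for the weight of a set, $\int$~for a weighted sum over nodes, and $(f,g)=\int fg$. The neighborhood~$N(v)$ has weight $D=d/\lambda$, and the operator $P=\mat{A}/\lambda$ acts as $(Pf)(v)=\int_{N(v)}f$. We put
\begin{equation}
t(u,v)=|N(u)\cap N(v)|,\qquad e(S,S')=(1_S,P1_{S'}),\qquad e(S)=e(S,S).
\end{equation}
Angle brackets denote the average over nodes, and we omit terms that vanish as $n\to\infty$. By Lemma~\ref{lem:local} we may then assume that
\begin{equation}
(f,Pf)\le(f,f)
\label{eq:psd}
\end{equation}
for every $f$ supported within distance two of the node under consideration.

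Fix a node~$v$. Write $N=N(v)$, and $S_u=N(u)\cap N$ for $u\in N$. Let $L$ be the restriction of $P$ to~$N$, with eigenvalues $\theta_i\in[-1,1]$. Define
\begin{gather}
\eps_v=D-e(N),\qquad V_v=\int_{u\in N}(1-|S_u|)^2,\qquad W_v=\int_{u\notin N}t(v,u)^2,\nonumber\\
I_v=\iint_{y,z\in N,\ y\not\sim z}|S_y\cap S_z|,\qquad J_v=\sum_i\theta_i^2(1-\theta_i),
\end{gather}
where $y\not\sim z$ includes the case $y=z$. The quantity we want is $\av{\eps}=\Delta/\lambda^2$.

These quantities satisfy
\begin{equation}
V_v\le2\eps_v,\qquad W_v\le\eps_v,\qquad J_v=\eps_v-V_v+I_v,\qquad\av{I}\le\av{W}.
\label{eq:four}
\end{equation}
The first relation is the operator inequality $(1-L)^2\le2(1-L)$ applied to~$1_N$. For the second, let $w$ equal $t(v,\cdot)$ outside $N$ and zero on~$N$. Then $(1_N,Pw)=(w,w)=W_v$ and $(w,Pw)\ge0$, and we apply~\eqref{eq:psd} to $1_N+w$. The third follows from $\sum_i\theta_i^2=e(N)=\int_N|S_u|$ and $\sum_i\theta_i^3=\int_N|S_u|^2-I_v$. For the fourth, note that $\sum_vW_v$ counts nonadjacent pairs of nodes together with an ordered pair of their common neighbors. The sum $\sum_vI_v$ counts, with the same weight, only those cases in which the two common neighbors are adjacent.

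Now let $\gamma(q)=q(1-\sqrt q)$ on $[0,1]$, extended with period one. Being concave on $[0,1]$ and zero at both ends, $\gamma$~is subadditive. Hence
\begin{equation}
J_v\ge\sum_i\gamma(\theta_i^2)\ge\gamma(D-\eps_v).
\end{equation}
Let $q=r/\lambda$ be the fractional part of~$D$. If $\eps_v\le q$, concavity gives $J_v\ge(q-\eps_v)(1-\sqrt q)$, and if $\eps_v>q$ this holds trivially. On the other hand $\av{J}\le2\av{\eps}$ by~\eqref{eq:four}. Therefore
\begin{equation}
\av{\eps}\ge{q(1-\sqrt q)\over3-\sqrt q}={q(1-q)\over(1+\sqrt q)(3-\sqrt q)}\ge\tfrac14q(1-q),
\end{equation}
which is the first part of Theorem~\ref{thm:general}.

\subsection{Behavior at the corners}
For the second part let $\delta=|D-m|$. Since $q(1-q)\le\delta$, it is enough to prove $\av{\eps}\ge(1-\alpha)\delta$, and we may assume that $\delta>0$ and $\av{\eps}\le\delta$. We fix a small $\eta>0$, depending on $m$ and~$\alpha$, and take $\delta$ small in terms of~$\eta$. Implied constants depend only on~$m$.

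\textit{Most neighborhoods are close to $m$ cliques.} Call $v$ \defn{good} if $\eps_v$ and $I_v$ are both at most~$\sqrt\delta$. By~\eqref{eq:four}, a fraction at least $1-2\sqrt\delta$ of the nodes are good. We claim that the neighborhood of a good node contains disjoint sets $K_1,\ldots,K_m$, each of weight within $\eta$ of~1, such that every node of~$K_i$ is adjacent to all but weight~$\eta$ of~$K_i$ and to at most weight~$\eta$ of the rest of~$N$.

For $y\in N$ let $K(y)=\lbrace u\in S_y:|S_u\triangle S_y|\le\eta/2\rbrace$. Call $y$ central if $|S_y|$ is within $\eta/2$ of~1 and $|S_y\setminus K(y)|\le\eta/2$. In that case $K(y)$ has the properties required of a~$K_i$. Since $\int_{y\in N}\int_{u\in S_y}|S_u\triangle S_y|=2I_v$ and $V_v\le2\sqrt\delta$, the noncentral nodes have weight $O(\sqrt\delta/\eta^2)$. Choose a maximal disjoint collection $K_1,K_2,\ldots$ among the sets $K(y)$ with $y$ central. For any central~$y$ the set $K(y)$ meets some~$K_i$, so $y$ is adjacent to all but weight~$\eta$ of~$K_i$. Counting the edges that leave~$K_i$, the nodes outside $K_i$ with this property have weight at most~$2\eta$. The collection therefore covers all but weight $O(\eta)$ of~$N$, and so has exactly $m$ members. This proves the claim.

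The uncovered set~$Z$ has $|Z|\le(m+1)\eta$. For $u\in N$ let $a_j(u)=|N(u)\cap K_j|$. We partition $N$ into classes $B_1,\ldots,B_m$ by assigning each $u$ to an index that maximizes~$a_j(u)$. Then $K_i\subseteq B_i\subseteq K_i\cup Z$.

\textit{Few edges join different cliques.} For good~$v$ define
\begin{equation}
Y_v=\sum_j\ \int_{u\in N,\ a_j(u)\le\eta}\ \int_{z\in K_j\setminus N(u)}t(u,z),
\end{equation}
and set $Y_v=0$ otherwise. We bound the average by regrouping the terms around~$u$. For fixed~$u$, let $w$ be the integral, over good neighbors $v$ of~$u$, of the sum of the indicators of the sets $K_j\setminus N(u)$ with $a_j(u)\le\eta$. Each node of such a set has neighbors of weight at least $1-3\eta$ in the set, so $Pw\ge(1-3\eta)w$. Also $w$ vanishes on~$N(u)$ and $0\le w\le t(u,\cdot)$. Thus $Y'_u=(1_{N(u)},Pw)$ is at least $(w,w)$. Applying~\eqref{eq:psd} to $1_{N(u)}+w/(3\eta)$ gives
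\begin{equation}
0\le\eps_u-{2Y'_u\over3\eta}+{(w,w)\over3\eta}\le\eps_u-{Y'_u\over3\eta}.
\end{equation}
Since $\sum_vY_v=\sum_uY'_u$, we conclude that
\begin{equation}
\av{Y}\le3\eta\delta.
\label{eq:Y}
\end{equation}
If $a_j(u)\le\eta$ and $a_j(u')\ge1/(3m)$, then $u'$ has neighbors of weight at least $1/(4m)$ in $K_j\setminus N(u)$. For each good~$v$ and each~$j$ it follows that
\begin{equation}
e\bigl(\lbrace a_j\le\eta\rbrace,\lbrace a_j\ge1/(3m)\rbrace\bigr)\le4mY_v.
\label{eq:cross}
\end{equation}

\textit{The case $D=m-\delta$.} Let $v$ be good. Call $u\in N$ weak if $|S_u|<\half$, and let $B_i'$ be $B_i$ with its weak nodes removed. Then $K_i\subseteq B_i'$, and $a_i\ge1/(3m)$ on~$B_i'$.

For $i\ne j$ we have $e(B_i',B_j')=O(Y_v)$. Indeed, the nodes $u\in B_i'$ with $a_j(u)\le\eta$ are covered by~\eqref{eq:cross}. Each of the others has neighbors of weight at most $a_j(u)+|Z|\le(m+2)a_j(u)$ in~$B_j'$, and $\int_{B_i'}a_j=e(K_j,B_i')\le4mY_v$, again by~\eqref{eq:cross}.

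The edges that touch weak nodes contribute to $e(N)$ at most the weight of those nodes. Also $e(B_i')\le\min(|B_i'|,|B_i'|^2)$ and $|B_i'|\ge1-\eta$. Hence
\begin{equation}
\eps_v\ge\sum_i\bigl[|B_i'|-e(B_i')\bigr]-O(Y_v)
 \ge(1-\eta)\sum_i(1-|B_i'|)-O(Y_v)\ge(1-\eta)\delta-O(Y_v).
\end{equation}
Averaging and using~\eqref{eq:Y}, we get $\av{\eps}\ge[1-O(\eta)]\delta$, as required.

\textit{The case $D=m+\delta$.} Let $v$ be good and put $f(u)=\min(|S_u|,1)$. We apply~\eqref{eq:psd} to $f1_{B_i}$, use $(\int_{B_i}f)^2\ge2\int_{B_i}f-1$, and sum over~$i$. The result is
\begin{equation}
\delta\le V_v+\sum_i\iint_{y,z\in B_i,\ y\not\sim z}f(y)f(z).
\label{eq:missing}
\end{equation}

We compare the last term with~$I_v$. For $z\in B_i$ let $c(z)=\sum_{j\ne i}a_j(z)$. Then $\int_Nc^2\le m\sum_{j\ne l}\int_Na_ja_l$. This sum counts paths of length two from $K_l$ to~$K_j$. Those with nonadjacent ends contribute at most~$Y_v$ and the others at most $D\sum_{j\ne l}e(K_l,K_j)$. By~\eqref{eq:cross}, therefore, $\int_Nc^2=O(Y_v)$.

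Put $\beta=\eta^{1/3}$ and let $R=\bigcup_i\lbrace z\in B_i:a_i(z)<1-\beta\rbrace$. On $R$ we have $1-|S_z|+c(z)\ge\beta/2$, so $|R|=O((V_v+Y_v)/\beta^2)$. The pairs in~\eqref{eq:missing} are of three kinds. If neither node is in~$R$, then $|S_y\cap S_z|\ge1-3\beta$ while $f(y)f(z)\le1$. The pairs with one node in~$R$ and the other in~$Z$ have total weight $O(\eta|R|)$. And if $z\in R$ and $y\in K_i$, then $f(y)f(z)\le|S_z|\le|S_y\cap S_z|+c(z)+O(\eta)$. Thus
\begin{equation}
\delta\le V_v+{I_v\over1-3\beta}+O\bigl(\eta|R|+\sqrt{|R|Y_v}\,\bigr).
\label{eq:plus}
\end{equation}
By Eqs.~\eqref{eq:four} and~\eqref{eq:Y} and the Cauchy--Schwarz inequality, the error term has average $O(\eta^{1/6}\delta)$.

It remains to bound $V_v$ and~$I_v$ together. Let $g=(1-L)1_N$, and let $w$ once more equal $t(v,\cdot)$ outside~$N$ and zero on~$N$. Applying~\eqref{eq:psd} to $1_N-g+w$ gives
\begin{equation}
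V_v+W_v\le\eps_v-(g,Lg)+2(g,Pw).
\end{equation}
Every negative eigenvalue of~$L$ has $\theta^2\le J_v\le2\sqrt\delta$, so $-(g,Lg)\le O(\delta^{1/4})V_v$. Also $0\le Pw\le\sqrt{DW_v}$ and $\int_NPw=W_v$, so $|(g,Pw)|\le(DW_v)^{1/4}\sqrt{V_vW_v}$. Hence $V_v+W_v\le[1+O(\delta^{1/8})]\eps_v$ at good nodes, while $W_v\le\eps_v$ at the others. We now average~\eqref{eq:plus} over the good nodes and use $\av{I}\le\av{W}$. This gives $\av{\eps}\ge[1-O(\eta^{1/6})]\delta$ and completes the proof of Theorem~\ref{thm:general}.

\subsection{Message passing at finite degree}
To prove Theorem~\ref{thm:finite} we count walks recursively, as in Ref.~\cite{Newman19}. There the count is exact but needs a tree-like arrangement of motifs. Here we count only some of the walks, which can be done on any network. Averaging the resulting equations over edges is in the spirit of the bounds of Hoory~\cite{Hoory05} and Jiang~\cite{Jiang19} for graphs with unequal degrees. We return to unweighted sums, and $\lambda$ again denotes the band edge itself.

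For adjacent nodes $u$ and~$v$, define a \defn{return} of type~$uv$ to be a walk from $v$ to~$u$ of one of three forms: (i)~the single step from $v$ to~$u$; (ii)~a step to a common neighbor~$w$ of $u$ and~$v$, followed by a return of type~$uw$; (iii)~a step to a node~$w$ neither equal nor adjacent to~$u$, followed by a return of type~$vw$ and then a return of type~$uv$. The first step determines which form applies. By induction on length, any walk from~$v$ has at most one initial segment that is a return of type~$uv$, and this segment arises in only one way.

Fix $z>\lambda'>\lambda$. Starting from $g^{(0)}=0$, we iterate the message passing equations
\begin{equation}
zg^{(j+1)}_{uv}=1+\sum_{w\in N(u)\cap N(v)}g^{(j)}_{uw}
 +g^{(j)}_{uv}\sum_{\substack{w\in N(v)\setminus N(u)\\w\ne u}}g^{(j)}_{vw}.
\label{eq:mp}
\end{equation}
Each $g^{(j)}_{uv}$ is the sum of $z^{-\text{length}}$ over a set of distinct walks from $v$ to~$u$ of length less than~$2^j$. By Lemma~\ref{lem:local}, for fixed~$j$ all but $o(n)$ of the messages are at most $\sum_{\ell\ge1}(\lambda'/z)^\ell$, and the rest are bounded independently of~$n$. The messages increase with~$j$ and are at least $1/z$ for $j\ge1$. Passing to a subsequence, we can therefore choose $j\ge1$ so that the average of $g^{(j+1)}/g^{(j)}-1$ over directed edges is as small as we like. We write $g=g^{(j)}$.

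For an edge~$e$ let $t_e$ be the number of triangles that contain it, and let $s_e=d-1-t_e$. Let $\phi$ be a nonnegative function on undirected edges, bounded independently of~$n$. Multiply~\eqref{eq:mp} by $\phi_{uv}^2/g_{uv}$ and sum over directed edges. On the right, the middle terms for $(v,w)$ and $(w,v)$ add to at least $2\phi_{uv}\phi_{uw}$. The other terms, grouped by the message they contain, give for each directed edge
\begin{equation}
{\phi_{uv}^2\over g_{uv}}+g_{uv}\sum_w\phi_{uw}^2\ge{2\over\sqrt{s_{uv}}}\sum_w\phi_{uv}\phi_{uw},
\end{equation}
where $w$ runs over the $s_{uv}$ neighbors of~$u$ that are neither equal nor adjacent to~$v$, and the right-hand side is zero if there are none. It follows that
\begin{equation}
\phi^T\mat{M}\phi\le z\,\phi^T\phi+o(n).
\label{eq:M}
\end{equation}
Here $\mat{M}$ is the symmetric matrix indexed by edges with $M_{ef}=\half$ if $e$ and $f$ are two sides of a triangle, $M_{ef}=\half(s_e^{-1/2}+s_f^{-1/2})$ if they are distinct and share a node but no triangle, and $M_{ef}=0$ otherwise. In the second case we call $f$ a partner of~$e$. Each edge has $2s_e$ partners.

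Let $\mu=\mat{M}\mat{1}$, and let angle brackets now denote averages over edges. Since $\mat{M}$ is nonnegative, Eq.~\eqref{eq:M} also bounds $|\phi^T\mat{M}\phi|$ for $\phi$ of either sign. Applying it to $z\mat{1}\pm\mu$ and subtracting, we find $\av{\mu^2}\le z^2+o(1)$. So it is enough to show that $\av{\mu^2}\ge X^2-o(1)$, where
\begin{equation}
X=\av{t}+2q,\qquad q=\sqrt{\av{s}},
\end{equation}
because $X$ tends to the right-hand side of~\eqref{eq:finite}.

Put $y_e=\sqrt{s_e}-q$ and $\kappa=(d-1)/q^2$. The mean row sum is
\begin{equation}
\av{\mu}=\av{t}+2\av{\sqrt s}=X-\av{y^2}/q.
\end{equation}
This falls short of~$X$ when the triangles are uneven, but the spread of the row sums makes up the loss. We have
\begin{equation}
\mu_e-X=-y_e\bigl[(\sqrt{s_e}+q)(1-1/q)-1\bigr]-{1\over2q}\sum_f{y_f\over\sqrt{s_f}},
\end{equation}
where the sum is over partners of~$e$. The quantity in square brackets is at least $q-2$. By the Cauchy--Schwarz inequality the last term has mean square at most~$\kappa\av{y^2}$. The root mean square of $\mu-X$ is therefore at least $(q-2-\sqrt\kappa)\sqrt{\av{y^2}}$. Our hypothesis says that $q\ge5\kappa$ in the limit, and $\kappa\ge1$, so
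\begin{equation}
\av{\mu^2}\ge X^2+\av{y^2}\bigl[(q-2-\kappa)^2-2X/q\bigr].
\end{equation}
Finally, $2X/q=4+2(\kappa-1)q$, while for $q\ge5\kappa$
\begin{equation}
(q-2-\kappa)^2-4=(q-4-\kappa)(q-\kappa)\ge4(\kappa-1)\cdot\tfrac45q\ge2(\kappa-1)q.
\end{equation}
Letting $z$ decrease to~$\lambda$ proves Eq.~\eqref{eq:finite}.

\section{Examples}
\label{sec:examples}

\subsection{Equal cliques}
Suppose every node belongs to $m\ge2$ cliques of $s+1$ nodes, and that the bipartite graph joining nodes to their cliques has girth tending to infinity. Then $d=ms$ and $C=(s-1)/(d-1)$. If $\mat{B}$ is the incidence matrix of nodes and cliques, then $\mat{A}=\mat{B}\mat{B}^T-m\mat{I}$. The bipartite graph is locally a biregular tree, whose norm is $\sqrt{m-1}+\sqrt s$, so
\begin{equation}
\lambda\le(\sqrt{m-1}+\sqrt s)^2-m=s-1+2\sqrt{(m-1)s}.
\end{equation}
This well-known value~\cite{FL96,CLP20} is the right-hand side of~\eqref{eq:finite}, which completes the proof of Theorem~\ref{thm:finite}. Here $C<\half$, so the hypothesis of the theorem holds for all these networks once $d\ge201$. Each of them then has the lowest band edge of any family with the same degree and clustering coefficient.

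\subsection{Unequal cliques}
For $0<x\le1$ define
\begin{equation}
F(x)=kx^2+(1-kx)^2,\qquad k=\lfloor1/x\rfloor.
\end{equation}
This function is continuous and strictly increasing, and its inverse is the curve~\eqref{eq:curve}. Equation~\eqref{eq:main} says that $F(\lambda/d)\ge C(1-1/d)$, which gives the lower bound on the infimum in Theorem~\ref{thm:motif}.

For the upper bound, fix $x$, let $d$ be large, and set $s_1=\cdots=s_k=\lfloor xd\rfloor-2$ and $s_{k+1}=d-ks_1$. Then $s=\max_is_i\le xd+3k$. For suitably divisible~$n$, choose $k+1$ independent random partitions of the nodes, the $i$th into blocks of size $s_i+1$, and make every block a clique. As with multiple edges in the configuration model, the number of pairs of nodes that share more than one block is asymptotically Poisson. With probability bounded away from zero there are none. We then have a $d$-regular network, typically with $o(n)$ triangles outside the blocks, and its clustering coefficient is at least $F(x)-O(1/d)$.

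The matrix $\mat{B}^T\mat{B}$ has diagonal blocks $(s_i+1)\mat{I}$. Each off-diagonal block describes a random bipartite graph with degrees $s_i+1$ and $s_j+1$. Brito, Dumitriu, and Harris~\cite{BDH22} proved that the second singular value of a uniformly random simple graph of this kind is at most $\sqrt{s_i}+\sqrt{s_j}+o(1)$ with probability tending to one. If a vector~$f$ sums to zero, then $\mat{B}^Tf$ sums to zero over the cliques of each type. Hence we can choose networks with
\begin{equation}
\lambda_2\le s+2k\sqrt s+o(1)\le xd+O(\sqrt d),
\end{equation}
where the constant depends on~$x$. Taking $x$ just above $x(C)$ completes the proof of Theorem~\ref{thm:motif}. The same networks attain the bound on $p$-cliques to leading order in~$d$, for every~$p$.

The optimal design is thus simple. Each node should join as many cliques as possible of the largest size that the band edge allows, and place all its remaining edges in one smaller clique.

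\subsection{Other networks}
A ring lattice of large degree~$xd$, with random shortcuts supplying the rest of the degree, has $C\simeq\frac34x^2$ and $\lambda\ge xd$. At $C=\half$ its gap is therefore less than $0.19d$, against the optimum $0.5d$. This way of building a small world gives up more than half of the available gap.

Cliques are not the only motifs for which Lemma~\ref{lem:motif} is tight. Join a clique of $s$ nodes completely to $2s$ nodes that have no edges among themselves, and take $\lambda=2s$ and $r=s$. Both sides of~\eqref{eq:motif} are then $7s^3$ to leading order. This is why the test vector in the proof cannot be constant.

Finally, Theorem~\ref{thm:finite} does need a restriction on the degree. The network of Ref.~\cite{Newman19} in which every node belongs to one single edge and one triangle has $d=3$, $C=\frac13$, and band edge $\half(1+\sqrt{13+8\sqrt2})=2.965\ldots$ The right-hand side of~\eqref{eq:finite} is $2.976\ldots$

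\section{Conclusions}
We have studied how far clustering must raise the edge of the spectrum of a regular network. For networks built from motifs, the answer at large degree is the scalloped curve~\eqref{eq:curve}. Its corners arise because a node can belong only to a whole number of cliques, and no choice of motifs, however intricate, evades this constraint. For arbitrary regular networks the same constraint appears through the spectra of the neighborhoods. It gives the same curve to first order at the corners and scallops at least a quarter as deep between them. At finite degree, message passing gives a version of the Alon--Boppana bound that depends only on $d$ and~$C$, valid when $(1-C)^3(d-1)\ge25$.

The main question we leave open is whether Eq.~\eqref{eq:main} holds for every family, that is, whether the factor $\frac14$ in Theorem~\ref{thm:general} can be replaced by~1. A counterexample would need overlapping triangles that cannot be separated into finite motifs. One could also seek the exact range of validity of Eq.~\eqref{eq:finite}, or the optimum for networks with unequal degrees. Lemma~\ref{lem:motif} makes no assumption about degrees and offers a starting point for the latter problem.

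\begin{thebibliography}{99}

\bibitem{HLW06}
S.~Hoory, N.~Linial, and A.~Wigderson, Expander graphs and their applications. \textit{Bull. Amer. Math. Soc.} \textbf{43}, 439--561 (2006).

\bibitem{WS98}
D.~J. Watts and S.~H. Strogatz, Collective dynamics of `small-world' networks. \textit{Nature} \textbf{393}, 440--442 (1998).

\bibitem{Newman19}
M.~E.~J. Newman, Spectra of networks containing short loops. Preprint arxiv:1902.04595 (2019).

\bibitem{MNB11}
F.~L. Metz, I.~Neri, and D.~Boll\'e, Spectra of sparse regular graphs with loops. \textit{Phys. Rev. E} \textbf{84}, 055101 (2011).

\bibitem{CN19}
G.~T. Cantwell and M.~E.~J. Newman, Message passing on networks with loops. \textit{Proc. Natl. Acad. Sci. USA} \textbf{116}, 23398--23403 (2019).

\bibitem{PPM24}
T.~M. Pham, T.~Peron, and F.~L. Metz, Effects of clustering heterogeneity on the spectral density of sparse networks. Preprint arxiv:2404.08152 (2024).

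\bibitem{Nilli91}
A.~Nilli, On the second eigenvalue of a graph. \textit{Discrete Math.} \textbf{91}, 207--210 (1991).

\bibitem{AGV16}
M.~Ab\'ert, Y.~Glasner, and B.~Vir\'ag, The measurable Kesten theorem. \textit{Annals of Probability} \textbf{44}, 1601--1646 (2016).

\bibitem{CLP20}
M.~Chapman, N.~Linial, and Y.~Peled, Expander graphs---both local and global. \textit{Combinatorica} \textbf{40}, 473--509 (2020).

\bibitem{FL96}
K.~Feng and W.-C.~W. Li, Spectra of hypergraphs and applications. \textit{J. Number Theory} \textbf{60}, 1--22 (1996).

\bibitem{Razborov08}
A.~A. Razborov, On the minimal density of triangles in graphs. \textit{Combin. Probab. Comput.} \textbf{17}, 603--618 (2008).

\bibitem{Reiher16}
C.~Reiher, The clique density theorem. \textit{Annals of Mathematics} \textbf{184}, 683--707 (2016).

\bibitem{Newman09}
M.~E.~J. Newman, Random graphs with clustering. \textit{Phys. Rev. Lett.} \textbf{103}, 058701 (2009).

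\bibitem{KN10}
B.~Karrer and M.~E.~J. Newman, Random graphs containing arbitrary distributions of subgraphs. \textit{Phys. Rev. E} \textbf{82}, 066118 (2010).

\bibitem{Hoory05}
S.~Hoory, A lower bound on the spectral radius of the universal cover of a graph. \textit{J. Combin. Theory B} \textbf{93}, 33--43 (2005).

\bibitem{Jiang19}
Z.~Jiang, On spectral radii of unraveled balls. \textit{J. Combin. Theory B} \textbf{136}, 72--80 (2019).

\bibitem{BDH22}
G.~Brito, I.~Dumitriu, and K.~D. Harris, Spectral gap in random bipartite biregular graphs and applications. \textit{Combin. Probab. Comput.} \textbf{31}, 229--267 (2022).

\end{thebibliography}
\end{document}
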